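\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\II}{\operatorname{II}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pd}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Inverse Square Law for Minimal Distortion Morphs\\ and Its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bihun, Chicone, and Harris showed that the distortion energy of a morph between two hypersurfaces has a minimum $m(P)$ over the time-dependent vector fields of Sobolev norm at most $P$. We study how much is gained by enlarging $P$, for closed connected hypersurfaces and energies that give positive weight to stretching. The product $P^2m(P)$ decreases to a limit, which is positive if the hypersurfaces are not isometric. Our main result identifies all exceptions for surfaces in $\R^3$ and the stretching energy alone: the limit is zero if and only if some isometry between the surfaces is isotopic to the inclusion, and then $m(P)=O(P^{-2-c})$ for some $c>0$. For the same energy, in every dimension at least two, we give isometric hypersurfaces with $e^{-CP}\le m(P)\le e^{-cP}$ for large $P$. We also show that the question of those authors on interior minimizers has, in general, a negative answer.
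\end{abstract}

\section{Introduction}
\subsection{Summary of Results}

Let $M$ and $N$ be isotopic closed connected hypersurfaces in $\R^{n+1}$. A time-dependent vector field whose flow carries $M$ to $N$ stretches and bends $M$ on the way. The functional $E$ of~\cite{BCH} records the distortion at the final time, and the functional $\SE$ records its integral over time. Both have minimizers among the fields of norm at most $P$. Write $m(P)$ for the minimum of $\SE$, and assume that stretching has positive weight.

We prove that $m(P)\ge D^2/P^2$, where $D$ is a weighted distance from $M$ to $N$, and that $P^2m(P)\to D^2$. The constant $D$ is positive if $M$ and $N$ are not isometric. If bending is also penalized, it is positive unless they differ by a proper rigid motion.

The difficult case is that of isometric hypersurfaces when only stretching is penalized. For $n=2$ we prove that $D=0$ exactly when some isometry from $M$ to $N$ is isotopic to the inclusion of $M$. No assumption on curvature or flexibility is needed, and the Sobolev order may be arbitrarily high. For every $n\ge2$ we also give an isometric pair, a bump and the corresponding dent, for which $m(P)$ lies between two decaying exponentials.

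\subsection{Background and Motivation}

Flows of Sobolev vector fields are a standard tool in shape matching (see~\cite{DGM,TY}). In~\cite{BCH} the bound $P$ provides compactness. An example with circles in that paper shows that the bound cannot simply be dropped. Its section~5 asks whether minimizers lie in the interior of the admissible set for large $P$, and expects a positive answer for both functionals. Theorem~\ref{thm:law}(i) and proposition~\ref{prop:E} show that this fails. These two facts are elementary, and they lead to the quantitative question of how the minimum depends on $P$.

The theorem of Nash and Kuiper~\cite{Nash,Kuiper}, in its version with parameters (see~\cite{Gromov}), suggests that isometric surfaces can be morphed with almost no stretching. It does not, however, improve on the rate $P^{-2}$. Ordinary corrugations of wavelength $\delta$ leave a strain of order $\delta$, and the obvious vector field that moves them has $W^{k,2}$ norm of the order of a large power of $1/\delta$. To beat $P^{-2}$, the \emph{product} of strain and cost must tend to zero.

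We use two kinds of oscillation. A single family of pleats can be opened and closed by a vector field that does not depend on the width of the pleats. Pleats remove only a metric defect of the form $b^2d\ell^2$, with $\ell$ a fixed function. We remove the rest by corrugations whose error, modulo $d\ell^2$, is smaller than every power of their wavelength.

Several ingredients come from earlier work. The leading corrugation is Kuiper's, in the form used in~\cite{CDS}. Absorbing errors by iteration goes back to K\"all\'en~\cite{Kallen}. The closest construction is that of Cao, Hirsch, and Inauen~\cite{CHI} (see also~\cite{Inauen}), who push the errors of early corrugations into the directions treated by later ones, in order to improve H\"older exponents. We borrow that idea. Their steps are designed for small amplitudes; we need slopes of fixed size, accuracy to all orders, localization, and dependence on time. Replacing a cap by its mirror image is a classical source of isometric surfaces (see~\cite{Pogorelov}), and enlarging a small deformation by a dilation is a familiar device in the study of distorted group elements (see~\cite{CF}). Finally, geodesic distance is known to vanish for Sobolev metrics of low order~\cite{MM,JM}. In our setting the order is high, and the vanishing of $D$ is caused by the weight.

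\subsection{Mathematical Preliminaries, Definitions, and Results}

Throughout, $M$ and $N$ are isotopic smooth compact connected hypersurfaces without boundary in an open ball $\Omega\subset\R^{n+1}$ centered at the origin. By rescaling, an isotopy between them can be kept in $\Omega$. For an embedding $f$ of $M$, let $g_f$ and $\II_f$ be the pull-backs of the two fundamental forms of $f(M)$. We use outward normals and the sign for which a sphere has positive definite second fundamental form. The inclusion of $M$ is $\iota$, and $g=g_\iota$. Norms on $M$ refer to $g$.

Fix an integer $k\ge (n+1)/2+4$, and put $V^k=W^{k,2}_0(\Omega;\R^{n+1})$ and $\SH^k=L^2(0,1;V^k)$. Then $V^k$ embeds in $C^{3,1/2}$. Each $v\in\SH^k$ determines embeddings $f_t$ by
\begin{equation}\label{eq:flow}
\pd_tf_t=v_t\circ f_t
\end{equation}
and $f_0=\iota$. Let $\SA^k$ be the set of $v$ with $f_1(M)=N$, and let $\SA^k_P$ be its intersection with the ball $\|v\|_{\SH^k}\le P$.

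\begin{definition}
Fix weights $B_1>0$ and $B_2\ge0$. The \emph{distortion} of an embedding $f$ is
\[
S(f)=\big(B_1\|g_f-g\|_{L^2}^2+B_2\|\II_f-\II_\iota\|_{L^2}^2\big)^{1/2}.
\]
For $v\in\SA^k$, put
\begin{align*}
E(v)&=S(f_1)^2,& \SE(v)&=\int_0^1S(f_t)^2\,dt,\\
L(v)&=\int_0^1\|v_t\|_{V^k}\,dt,& W(v)&=\int_0^1S(f_t)\|v_t\|_{V^k}\,dt.
\end{align*}
We call $L$ the \emph{length} and $W$ the \emph{weighted length}, and define
\[
m(P)=\min_{\SA^k_P}\SE,\qquad D=\inf_{\SA^k}W.
\]
\end{definition}

By~\cite[lemma 2.1 and theorem 2.8]{BCH}, the set $\SA^k_P$ is nonempty for large $P$, and whenever it is nonempty both $E$ and $\SE$ attain their minima on it. We consider only such $P$. Positive constants $c$ and $C$ may depend on $M$, $N$, $\Omega$, $k$, and the weights.

\begin{theorem}\label{thm:law}
(i) If $m(P)>0$, every minimizer of $\SE$ in $\SA^k_P$ has norm exactly $P$.\\
(ii) The function $P^2m(P)$ is nonincreasing and tends to $D^2$ as $P\to\infty$.\\
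(iii) If $M$ and $N$ are not isometric, then $D>0$. If $B_2>0$, then $D>0$ unless a proper rigid motion carries $M$ to $N$, in which case $m(P)=0$ for large $P$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $n=2$ and $B_2=0$. The following statements are equivalent.\\
(a) $D=0$.\\
(b) Some isometry $\sigma:M\to N$ is smoothly isotopic to $\iota$ through embeddings of $M$ into $\R^3$.\\
(c) There is $c>0$ such that $m(P)=O(P^{-2-c})$ as $P\to\infty$.
\end{theorem}

These conditions do not imply that a morph without stretching exists.

\begin{theorem}\label{thm:exp}
Let $n\ge2$ and $B_2=0$.\\
(i) If the second fundamental form is negative definite at some point of $N$ and at no point of $M$, then $m(P)\ge e^{-CP}$ for large $P$.\\
(ii) There are isometric hypersurfaces $M$ and $N$, diffeomorphic to the sphere, such that $e^{-CP}\le m(P)\le e^{-cP}$ for large $P$.
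\end{theorem}

By a \emph{path} we mean a solution of equation~\eqref{eq:flow} on a compact interval, together with its vector field; it may start at any embedding. Paths can be concatenated. Their length is unchanged by reversal, by a change of time, and by composition on the right with a fixed diffeomorphism. Weighted length is also unchanged by a change of time.

\section{Minimal Morphs for Large Bounds}\label{sec:law}

Three lemmas lead to theorem~\ref{thm:law}. The first is a form of the Jacobi--Maupertuis principle.

\begin{lemma}\label{lem:time}
If $v\in\SA^k$ and $P>L(v)$, then
\[
m(P)\le\frac{W(v)^2}{P^2-L(v)^2}.
\]
\end{lemma}
\begin{proof}
Parametrize the path by arc length $s\in[0,L]$. If $W=0$, then $S$ vanishes along it, and we traverse it at the constant speed $L$. Otherwise put $\lambda=(P^2-L^2)/W$ and use the speed $\dot s=\lambda S+L$. This takes time at most one, and we spend the remaining time at rest at $\iota$ before starting. The resulting field has squared norm $\int\dot s\,ds=\lambda W+L^2=P^2$. Its energy is $\int S^2(\lambda S+L)^{-1}ds\le W/\lambda$.
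\end{proof}

\begin{lemma}\label{lem:rate}
Along every path, $S(f_t)$ is absolutely continuous and
\[
\Big|\frac d{dt}S(f_t)\Big|\le C\big(1+S(f_t)\big)\|v_t\|_{V^k}.
\]
\end{lemma}
\begin{proof}
The unit normal satisfies $\pd_t\nu=-Dv^T\nu+(Dv\,\nu\cdot\nu)\nu$. Since $\II_f=-\nabla^2f\cdot\nu$, differentiation gives
\begin{align*}
\pd_tg_f&=\big((Dv+Dv^T)\,df\big)\cdot df,\\
\pd_t\II_f&=(Dv\,\nu\cdot\nu)\II_f-D^2v(df,df)\cdot\nu.
\end{align*}
Both are bounded pointwise by $C\|v_t\|_{V^k}$ times $|g_f|$ and $|g_f|+|\II_f|$, respectively. Take $L^2$ norms and use $B_1>0$.
\end{proof}

We will use a theorem of Kupferman, Maor, and Shachar~\cite[theorem 1.4]{KMS}: \emph{if $h_j$ are $W^{1,p}$ maps between closed oriented Riemannian $n$-manifolds, $1\le p<\infty$, and the distance from $dh_j$ to the orientation-preserving linear isometries tends to zero in $L^p$, then a subsequence converges in $W^{1,p}$ to a smooth local isometry.}

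\begin{lemma}\label{lem:rigid}
If $D=0$, there is an isometry $\sigma:M\to N$ with the following properties. If $B_2>0$, it is the restriction of a proper rigid motion. If $n=2$, it is smoothly isotopic to $\iota$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:rate} gives $W(v)\ge c\int_0^{S(f_1)}s(1+s)^{-1}ds$. Hence there are end maps $h_j:M\to N$ of fields in $\SA^k$ with $S(h_j)\to0$. They preserve orientation. The inequality $(s-1)^4\le(s^2-1)^2$ for singular values $s$ shows that the quoted theorem applies with $p=4$. So we may assume that $h_j\to\sigma$ in $W^{1,4}$, where $\sigma$ is an orientation-preserving local isometry, and hence a covering.

Take a finite bouquet of smooth loops generating $\pi_1(M)$, translate it by a small vector of $\R^{n+1}$, and project it back to $M$. By Fubini's theorem, a subsequence of $h_j$ converges in $W^{1,4}$, and therefore uniformly, on almost every such bouquet. Thus $\sigma$, like $h_j$, is surjective on fundamental groups. It follows that $\sigma$ is a diffeomorphism.

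If $B_2>0$, convergence almost everywhere of $h_j$ and $dh_j$ along a subsequence gives $\II_\sigma=\II_\iota$, and Bonnet's theorem applies. If $n=2$, then $h_j\to\sigma$ uniformly, so these maps are eventually homotopic. Homotopic diffeomorphisms of closed oriented surfaces are isotopic (see~\cite[section 1.4]{FM}). Thus a $C^1$ isotopy joins $\iota$ to $\sigma$. It can be smoothed with its ends fixed because embeddings are open in $C^1$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:law}]
For $\lambda>1$, rest at $\iota$ and then run a given morph $\lambda$ times faster. This multiplies $\|v\|^2_{\SH^k}$ by $\lambda$ and divides $\SE$ by $\lambda$. Statement~(i) and the monotonicity in~(ii) follow. The Cauchy--Schwarz inequality gives $D^2\le P^2m(P)$, and lemma~\ref{lem:time} gives $\lim P^2m(P)\le D^2$.

The assertions about $D$ in~(iii) follow from lemma~\ref{lem:rigid}. If a proper rigid motion carries $M$ to $N$, perform first its rotation about the origin and then its translation. The hypersurface stays in the ball $\Omega$, and cutting off the velocity fields gives $v\in\SA^k$ with $\SE(v)=0$.
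\end{proof}

The functional $E$ need not have interior minimizers either. The following argument extends the second variation test for curves in~\cite[lemma 5.1]{BC}.

\begin{proposition}\label{prop:E}
Let $M$ and $N$ be concentric spheres of radii $1$ and $R<1/3$. For every $P$, all minimizers of $E$ in $\SA^k_P$ have norm $P$.
\end{proposition}
\begin{proof}
Suppose that a minimizer has norm, and hence length, less than $P$. Let $h$ be its end map. We can append the flow for a short time of any smooth vector field tangent to $N$, and run the whole path at constant speed, without leaving $\SA^k_P$. The second variation at $h$ is therefore nonnegative. By the Legendre--Hadamard condition, the integrand has nonnegative second derivative in every rank-one direction at each $dh(p)$.

In terms of the singular values $s_i$ of $dh$, the integrand is $\sum_iw(s_i)$, where $w(s)=B_1(s^2-1)^2+B_2(s^2/R-1)^2$. Varying one singular value is a rank-one perturbation, so $w''(s_i)\ge0$ everywhere. But the Jacobian of $h$ equals $R^n$ at some point. One singular value $s$ there is at most $R$, and
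\[
w''(s)=4B_1(3s^2-1)+4B_2R^{-1}(3s^2/R-1)<0.\qedhere
\]
\end{proof}

\section{Morphing a Bump into a Dent}\label{sec:bump}

From now on $B_2=0$. We describe pleats and their motion, and then prove theorem~\ref{thm:exp}.

\subsection{Pleats}

\begin{lemma}\label{lem:pleat}
Let $\ell\in C^\infty(M)$ and $0<\delta<1/4$. There is $\zeta\in C^\infty(M)$, depending only on $\ell$ and $\delta$, such that
\[
|\zeta|\le\delta,\qquad |d\zeta|\le|d\ell|,\qquad \|\zeta\|_{C^j}\le C_j\delta^{-2j},
\]
with the following property. If $u$ is an embedding with unit normal $\nu$, and $b$ is a smooth function with $g_u+b^2d\ell^2\le2g$ and $\delta\|b\nu\|_{C^1}\le1$, then $f=u+b\zeta\nu$ satisfies
\[
\|g_f-g_u-b^2d\ell^2\|_{L^2}\le C\big(\sqrt\delta+\delta\|b\nu\|_{C^1}\big).
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the mollification of $\dist(\cdot,2\mathbb Z)$ at scale $\delta$. Then $|\Lambda'|\le1$, with equality outside the $\delta$-neighborhood of $\mathbb Z$. By averaging, there is $s_0$ such that $\ell/\delta+s_0$ lies in that neighborhood on at most a fraction $2\delta$ of $M$. Put $\zeta=\delta\Lambda(\ell/\delta+s_0)$. The estimate follows from
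\[
df=du+b\Lambda'\nu\,d\ell+\zeta\,d(b\nu),\qquad \nu\cdot du=0.\qedhere
\]
\end{proof}

Suppose now that $T_t(p,z)=u_t(p)+z\mathbf n_t(p)$ is a smooth family of embeddings of $M\times(-z_0,z_0)$ into $\Omega$. Let $f_t=u_t+b_t\zeta\mathbf n_t$, where $\zeta$ is independent of $t$ and $|b_t\zeta|\le z_0/2$. Fix a smooth $\chi$ with support in $(-1,1)$ that equals one on $[-1/2,1/2]$. Each of the following fields, extended by zero, satisfies equation~\eqref{eq:flow}:
\begin{align}
v_t(T_t(p,z))&=\chi(z/z_0)\big(\dot u_t+z\dot{\mathbf n}_t+\dot b_t\zeta\,\mathbf n_t\big)(p),\label{eq:seed}\\
v_t(T_t(p,z))&=\chi(z/z_0)\big(\dot u_t+z\dot{\mathbf n}_t+z(\dot b_t/b_t)\,\mathbf n_t\big)(p).\label{eq:amplify}
\end{align}
The second requires $b_t>0$, but it does not involve $\zeta$. If the family $T_t$ is fixed and $b_t\ge0$ depends only on $t$, choosing the better field at each time gives
\begin{equation}\label{eq:min}
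\|v_t\|_{V^k}\le C\Big(1+|\dot b_t|\min\big\{\|\zeta\|_{C^k},\,1/b_t\big\}\Big).
\end{equation}

\subsection{Exponential Bounds}

\begin{proof}[Proof of theorem~\ref{thm:exp}]
(i) Let $P\ge1$, and let $v$ minimize $\SE$ in $\SA^k_P$. Each of the first three spatial derivatives of its flow solves a linear equation with coefficient $Dv$ and a forcing term built from derivatives of $v$ and lower derivatives of the flow. Gronwall's inequality, applied to these equations and to differences of third derivatives, gives the standard bound $\|f_t\|_{C^{3,1/2}}\le e^{CP}$. Lemma~\ref{lem:rate} gives
\[
\sup_tS(f_t)^2\le e^{CP}W(v)\le Pe^{CP}m(P)^{1/2}.
\]
Interpolating between $L^2$ and $C^{2,1/2}$, we find $\theta=\theta(n)>0$ with
\begin{equation}\label{eq:interp}
\sup_t\|g_{f_t}-g\|_{C^2}\le e^{CP}m(P)^\theta.
\end{equation}

Let the second fundamental form of $N$ be negative definite at $p'$. The sectional curvatures there are at least $3\kappa$ for some $\kappa>0$. Choose $\ep>0$ so that every metric within $\ep$ of $g$ in $C^2$ has sectional curvatures within $\kappa$ of those of $g$. Suppose that the left side of inequality~\eqref{eq:interp} is less than $\ep$. Then all metrics $g_{f_t}$ have positive sectional curvature at $p=f_1^{-1}(p')$. By the Gauss equation, $\II_{f_t}(p)$ is definite for every $t$. It is continuous in $t$ and negative definite at $t=1$, so it is negative definite at $t=0$. This contradicts the hypothesis. Hence $e^{CP}m(P)^\theta\ge\ep$.

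(ii) Let $\Delta$ be the closed unit ball of $\R^n$. Take a smooth convex body whose boundary $M_0$ contains $\Delta\times\{0\}$ and whose interior contains $\Delta\times[-1,0)$. Let $0\le\ell<1$ be a smooth radial nonincreasing function, supported in the interior of $\Delta$, with negative definite Hessian at the origin. Regard it as a function on $M_0$ that vanishes off $\Delta\times\{0\}$. The maps
\[
u_t(p)=p+(\cos t)\,\ell(p)\,e_{n+1},\qquad 0\le t\le\pi,
\]
are embeddings; let $\Omega$ contain their images. Put $M=u_0(M_0)$ and $N=u_\pi(M_0)$, and identify $M_0$ with $M$ by $u_0$. Then
\[
g=g_{u_t}+(\sin t)^2d\ell^2 .
\]
In particular $u_\pi$ is an isometry. The second fundamental form of $N$ is negative definite at the bottom of the dent. That of $M$ is nonnegative off the bump and at its top. Elsewhere on the bump it is nonnegative in the directions tangent to the spheres about the axis. Thus~(i) applies.

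For small $\delta$, take $\zeta$ from lemma~\ref{lem:pleat} and put $f_t=u_t+(\sin t)\zeta\nu_t$, where $\nu_t$ is the unit normal of $u_t$. This path joins $\iota$ to $u_\pi$ and has $S(f_t)\le C\sqrt\delta$. By inequality~\eqref{eq:min}, its length is at most
\[
C\int_0^\pi\big(1+\min\{\delta^{-2k},1/\sin t\}\big)\,dt\le C_0\log(1/\delta).
\]
Choose $\delta=e^{-P/C_0}$ and traverse the path at constant speed. We obtain $m(P)\le Ce^{-P/C_0}$.
\end{proof}

\section{Morphing between Isometric Surfaces}\label{sec:main}

Let $n=2$, and let $\sigma$ be as in statement~(b) of theorem~\ref{thm:main}. The example succeeded because it had an isotopy whose metric defect was a nonnegative multiple of a fixed $d\ell^2$. We will construct such an isotopy for arbitrary surfaces, up to a negligible error and with slightly displaced ends.

\subsection{Tame Families}

The objects below depend, not necessarily continuously, on a small parameter $\eta>0$. When they also depend on $t\in[0,1]$, tameness refers to derivatives in space and time.

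\begin{definition}
We write $F\in O_A(\eta^w)$ if $\|F\|_{C^j}\le C_j\eta^{w-Aj}$ for every $j\ge0$. A family is \emph{tame} if this holds for some $A\ge0$ and $w\in\R$. A function or quadratic form is \emph{nondegenerate} if it is tame and bounded below by a power of $\eta$. A \emph{tame embedding} is a tame map $u$ with $|u(p)-u(p')|\ge\eta^C\dist(p,p')$. A \emph{weight} is a function $0<a\le\eta^{-C}$ whose logarithm is tame. We write $F\approx F'$ if $\sup|F-F'|=O(\eta^w)$ for every $w$.
\end{definition}

For fixed $A$, multiplication adds the exponents $w$, and differentiation lowers $w$ by $A$. By the chain rule, compositions of tame maps are tame. So are real powers and logarithms of nondegenerate functions, and inverses of tame diffeomorphisms whose Jacobians are bounded away from zero by a power of $\eta$. By the inverse function theorem, a tame embedding has a normal collar whose width is a power of $\eta$ and whose coordinates are tame.

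Nondegenerate functions are weights, and so are products and square roots of weights. Every derivative of a weight $a$ is $a$ times a tame function. For tame $0\le\gamma\le1$ we use the weight
\begin{equation}\label{eq:bracket}
[\gamma]=\exp\Big(1-\frac1{\eta+(1-\eta)\gamma}\Big)
\end{equation}
in place of a cutoff function. It equals $1$ where $\gamma=1$, and it equals $e^{1-1/\eta}\approx0$ where $\gamma=0$. Its derivative with respect to $\gamma$ lies in $[0,2]$.

The first lemma will repair the ends of the isotopy.

\begin{lemma}\label{lem:ends}
If $f:M\to\R^3$ is tame and $\|f-\iota\|_{C^1}=O(\sqrt\eta)$, there is a path from $\iota$ to $f$ of length $O(\log(1/\eta))$ along which $S=O(\sqrt\eta)$.
\end{lemma}
\begin{proof}
Let $\pi$ be the nearest point projection onto $M$, let $\nu$ be the unit normal of $M$, and let $X_j$ be the tangential part of the coordinate vector $e_j$. The fields $\mathbf n_j=\nu+X_j$ are transverse to $M$. For small $z=(z_1,z_2,z_3)\in T_pM\subset\R^3$, define
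\[
p_0=p,\qquad p_j=\pi\big(p_{j-1}+z_j\mathbf n_j(p_{j-1})\big),\quad j=1,2,3.
\]
The differential of $z\mapsto p_3$ at zero is the identity of $T_pM$. Hence $z$ is a smooth function of $(p,p_3)$ near the diagonal, and it vanishes on the diagonal.

Prescribe $p_3=\pi(f(p))$. This defines tame functions $z_j(p)$ and tame maps $h_j(p)=p_j$, with $z_j$ and $h_j-\iota$ of size $O(\sqrt\eta)$ in $C^1$. Each $h_j$ is thus a diffeomorphism of $M$ with tame inverse. Put $f^j=h_{j-1}+z_j\,\mathbf n_j\circ h_{j-1}$, and join the maps
\[
\iota=h_0,\ f^1,\ h_1,\ f^2,\ h_2,\ f^3,\ h_3,\ f
\]
by straight segments. These stay within $O(\sqrt\eta)$ of $\iota$ in $C^1$.

We have $\pi\circ f^j=h_j$ and $\pi\circ f=h_3$. So, up to reversal and composition on the right with some $h_j$, every segment has the form $\iota+t\zeta\mathbf n$, $0\le t\le1$. Here $\mathbf n$ is one of the fixed fields $\nu,\mathbf n_1,\mathbf n_2,\mathbf n_3$, and $\zeta$ is tame and uniformly small. By inequality~\eqref{eq:min}, its length is at most $C\int_0^1(1+\min\{\eta^{-C},1/t\})\,dt=O(\log(1/\eta))$.
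\end{proof}

\subsection{An Isotopy with a Defect of Rank One}

The Gauss curvature of $M$ is positive on a nonempty open set. Choose a Morse function $\ell$ whose critical points all lie in this set; this can be arranged by a diffeomorphism. After multiplying $\ell$ by a small constant, $g-d\ell^2$ is a metric with positive curvature at these points. \emph{A smooth surface metric with positive curvature at a point has a smooth isometric embedding into $\R^3$ near that point} (see~\cite{HH}). Near each critical point $p$ we fix such an embedding $w_p$, so that
\[
g_{w_p}=g-d\ell^2.
\]
Our corrugations need $d\ell\ne0$. We therefore start with an isotopy that already has the required defect near the critical points.

\begin{lemma}\label{lem:short}
There are tame embeddings $u_t$, $0\le t\le1$, with images in a fixed compact subset of $\Omega$ and with $g_{u_t}\ge cg$, such that
\begin{equation}\label{eq:short}
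g=g_{u_t}+b^2d\ell^2+\rho Q,\qquad \|u_0-\iota\|_{C^1}+\|u_1-\sigma\|_{C^1}=O(\eta).
\end{equation}
Here $b\ge\eta$ is tame, $Q$ is a nondegenerate quadratic form, and $\rho$ is a weight. For some $c_1>0$, we have $\rho\approx0$ within distance $c_1\eta^2$ of the critical points.
\end{lemma}
\begin{proof}
Let $F_t$ be a smooth isotopy in $\Omega$ from $\iota$ to $\sigma$. We may assume that $dF_t(p)$ is isometric at every critical point $p$. Indeed, write its polar decomposition as $O_t\exp(A_t)$, with $A_0=A_1=0$. Then precompose $F_t$ with the time-one map of the field $x\mapsto-A_tx$, written in normal coordinates and cut off near $p$.

Let $R_t$ be the proper rigid motion for which $R_tw_p$ and $F_t$ have the same first jet at $p$. Put $r=\eta^2$. With a cutoff at scale $r$, construct a tame $G_t$ that equals $R_tw_p$ on each $B(p,r)$ and equals $F_t$ outside the balls $B(p,2r)$. Then $\|G_t-F_t\|_{C^1}=O(\eta^2)$, so the $G_t$ are uniformly bi-Lipschitz embeddings. Choose $C_1$ with $g_{F_t}\le e^{2C_1t(1-t)}g$, and put $\tau=\eta+C_1t(1-t)$. For small $\eta$,
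\begin{equation}\label{eq:scaled}
e^{-2\tau}g_{G_t}\le(1-\eta)g.
\end{equation}

We shrink space by $e^{-\tau}$, except near the points $F_t(p)$. Choose $c_0>0$ so that $G_t$ maps only points of $B(p,r/2)$ within distance $c_0r$ of $F_t(p)$. Fix a smooth nondecreasing $\gamma$ that vanishes near $0$, equals $1$ on $[c_0,\infty)$, and satisfies $4(1+C_1)s\gamma'(s)\le1$. This is possible because $\int_0ds/s$ diverges. Put $\kappa=[\gamma]$ and define
\[
\Theta_t(F_t(p)+z)=e^{-\tau}F_t(p)+e^{-\tau\kappa(|z|/r)}z\qquad(|z|\le c_0r),
\]
with $\Theta_t(x)=e^{-\tau}x$ elsewhere. At $s=|z|/r$, the number $\alpha=\tau s\kappa'(s)$ lies in $[0,1/2]$. The singular values of $d\Theta_t$ are $e^{-\tau\kappa}$ (twice) and $e^{-\tau\kappa}(1-\alpha)$. Hence $\Theta_t$ is a uniformly bi-Lipschitz diffeomorphism, tame on $\Omega$. The Euclidean metric minus its pull-back by $\Theta_t$ is
\[
(1-e^{-2\tau\kappa})|dz|^2+e^{-2\tau\kappa}\alpha(2-\alpha)(d|z|)^2=:\kappa Q'.
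\]
The quotient $(1-e^{-2\tau\kappa})/\kappa$ is a smooth function of $(\tau,\kappa)$ and is at least $c\eta$. Also $\alpha/\kappa=\tau s(\log\kappa)'$ is tame and vanishes near $s=0$. Thus $Q'$ is nondegenerate.

Put $u_t=\Theta_t\circ G_t$. Let $\rho=\kappa(|G_t-F_t(p)|/r)$ on each $B(p,r)$, and let $\rho=1$ elsewhere. Choose a tame $b\in[\eta,1]$ that equals $1$ on the balls $B(p,r)$ and equals $\eta$ outside the balls $B(p,2r)$. Then $b|d\ell|=O(\eta)$. On $B(p,r)$ the identity in display~\eqref{eq:short} holds with $Q=G_t^*Q'$. Outside the balls $B(p,r/2)$ it defines a tame $Q$, and inequality~\eqref{eq:scaled} gives $Q\ge\eta g/2$. Finally, $\tau=\eta$ at $t=0,1$, which gives the estimate at the ends.
\end{proof}

The following local step is proved in appendix~\ref{app}.

\begin{lemma}\label{lem:corr}
There is an absolute constant $0<\ep_0\le1/8$ with the following property. Let $\lambda$ be a positive power of $\eta$. On the square $|x|,|y|\le3\lambda$, and depending on $t\in[0,1]$, suppose that we are given
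\begin{itemize}
\item a tame map $u$ into $\R^3$, with $g_u$ uniformly comparable to $dx^2+dy^2$;
\item a tame function $\ell$, with $(\pd_y\ell)^2$ nondegenerate;
\item a weight $a$, with $a^2dx^2\le\ep_0^2g_u$, and $a\approx0$ outside the square $|x|,|y|\le2\lambda$.
\end{itemize}
For every $q>0$ there are tame $\tilde u$ and $\beta$ such that $\tilde u-u$ and $\beta$ vanish near the boundary of the square,
\[
g_{\tilde u}\approx g_u+a^2dx^2+\beta\,d\ell^2,\qquad |\tilde u-u|+|\beta|\le\eta^q,
\]
and $|(d\tilde u-du)\xi|\le2a|dx(\xi)|+\eta^q|\xi|$ for all tangent vectors $\xi$. If the data depend on a further index with uniform bounds, so do $\tilde u$ and $\beta$.
\end{lemma}

\begin{proposition}\label{prop:rank}
There are tame embeddings $\hat u_t$, with images in a fixed compact subset of $\Omega$, and a nondegenerate function $\hat b_t$ such that $g\approx g_{\hat u_t}+\hat b_t^2d\ell^2$ and
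\[
\|\hat u_0-\iota\|_{C^1}+\|\hat u_1-\sigma\|_{C^1}+\sup_M(\hat b_0+\hat b_1)|d\ell|=O(\sqrt\eta).
\]
\end{proposition}
\begin{proof}
We start from lemma~\ref{lem:short} and proceed in three steps.

\emph{Splitting the defect.} At distance at least $c_1\eta^2/2$ from the critical points we have $|d\ell|\ge c\eta^2$. There let $X_0$ be a unit field spanning $\ker d\ell$, and put
\[
\omega=Q(X_0,\cdot)/Q(X_0,X_0)^{1/2}.
\]
The form $Q-\omega^2$ is nonnegative and annihilates $X_0$. So it is a tame nonnegative multiple of $d\ell^2$. Multiply it by $\rho$ and cut it off in the region where $\rho\approx0$. The result is a form $\beta_0d\ell^2\le\rho Q$, with $\beta_0\ge0$ tame on all of $M$. Let $Y$ be a unit field spanning $\ker\omega$. It is tame, and $(Y\ell)^2$ is nondegenerate because $\omega(X_0)$ is.

Let $\lambda$ be a high power of $\eta$, and let $\{p_i\}$ be a maximal $\lambda/2$-separated subset of $M$. Choose uniformly tame cutoffs $\gamma_i$ that equal one on $B(p_i,\lambda/2)$ and have support in $B(p_i,\lambda)$. The weights $\chi_i=[\gamma_i]/\sum_j[\gamma_j]$ sum to one, and $\chi_i\approx0$ outside $B(p_i,\lambda)$. Discard the indices for which $p_i$ is within $3c_1\eta^2/4$ of a critical point.

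Near each remaining $p_i$ introduce coordinates $|x|,|y|\le3\lambda$, depending on $t$, as follows. Travel a distance $x$ from $p_i$ along the geodesic orthogonal to $Y(p_i)$, and then follow $Y$ for time $y$. If the power defining $\lambda$ is high enough, then after rescaling space and time by $\lambda$ the field $Y$ is asymptotically constant in every $C^j$ norm. Hence the charts are uniformly tame and asymptotically isometric. Each square lies in $B(p_i,7\lambda)$, and its part $|x|,|y|\le2\lambda$ contains $B(p_i,\lambda)$. In these coordinates $Y=\pd_y$ and $\omega=\omega(\pd_x)\,dx$, with $\omega(\pd_x)^2$ nondegenerate.

For a fixed integer $J$, define weights on the squares by
\[
a_i=(\chi_i\rho/J)^{1/2}|\omega(\pd_x)|.
\]
There are only $O(\lambda^{-2})$ indices. Extending each term by zero, we therefore have
\begin{equation}\label{eq:split}
\rho Q\approx\beta_0d\ell^2+J\sum_ia_i^2dx_i^2,\qquad a_i^2dx_i^2\le\rho Q/J\le g/J,
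\end{equation}
where $x_i$ is the first coordinate of the $i$th chart. Choose $J$ so that $g/J\le\ep_0^2g_{u_t}/2$.

\emph{Adding the terms.} Since the points $p_i$ are separated, the indices fall into a bounded number of classes in each of which the balls $B(p_i,7\lambda)$ are disjoint. Apply lemma~\ref{lem:corr} simultaneously in all squares of one class. Go through all the classes, and repeat the whole procedure $J$ times, always with $q\ge3$. The number of steps is independent of $\eta$. By displays~\eqref{eq:short} and~\eqref{eq:split}, the induced metrics stay between $g_{u_t}/2$ and $2g$, so the lemma applies at every step.

Let $\hat u_t$ be the result, and let $\beta_*=O(\eta^3)$ be the sum of the functions $\beta$ produced. Then $g\approx g_{\hat u_t}+\hat b_t^2d\ell^2$, where
\[
\hat b_t^2=b^2+\beta_0-\beta_*\ge\eta^2/2.
\]
At $t=0,1$, both $\rho Q$ and $b^2d\ell^2$ are $O(\eta)$ by display~\eqref{eq:short}. Hence $a_i=O(\sqrt\eta)$ and $\hat b_t^2d\ell^2=O(\eta)$ there. This proves the estimate at the ends.

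\emph{Injectivity.} Suppose that a step starts from a tame embedding $u$ and produces $\tilde u$. Since $\ep_0\le1/8$, we have $|(d\tilde u-du)\xi|\le|du\,\xi|/2$. There is an exponent $C_2$, depending only on $u$, such that along any unit speed geodesic of length at most $\eta^{C_2}$ the derivative of $u$ stays within $|\mathbf w|/10$ of its initial value $\mathbf w$. The derivative of $\tilde u$ then stays within $2|\mathbf w|/3$ of $\mathbf w$. Thus
\[
|\tilde u(p)-\tilde u(p')|\ge c\dist(p,p')\quad\text{if }\dist(p,p')\le\eta^{C_2}.
\]
For all other pairs, $|u(p)-u(p')|$ is bounded below by a fixed power of $\eta$. If $q$ is chosen large enough at this step, at least half of that distance remains. So $\tilde u$ is a tame embedding, and by induction so is $\hat u_t$.
\end{proof}

\subsection{Construction of the Morph}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Lemma~\ref{lem:rigid} shows that (a) implies (b), and theorem~\ref{thm:law}(ii) shows that (c) implies (a). Assume (b), and take $\hat u_t$ and $\hat b_t$ from proposition~\ref{prop:rank}. Let $\hat\nu_t$ be the unit normal of $\hat u_t$.

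Define a vector field by formula~\eqref{eq:amplify}, using $\hat b_t$ and normal collars of $\hat u_t$ whose width is a power of $\eta$. This field is tame. Its length is therefore at most $\eta^{-A}$ for some $A>0$.

Only now do we choose the pleats. Let $\delta=\eta^B$, take $\zeta$ from lemma~\ref{lem:pleat}, and put
\[
f_t=\hat u_t+\hat b_t\zeta\hat\nu_t.
\]
For every large $B$ these maps are embeddings, and they are moved by the field just defined. Lemma~\ref{lem:pleat} and the relation $g\approx g_{\hat u_t}+\hat b_t^2d\ell^2$ allow us to fix $B$ so large that
\[
S(f_t)\le\eta^{A+1},\qquad \delta\|\hat b_t\hat\nu_t\|_{C^1}\le\eta.
\]
This path has weighted length at most $\eta$.

Its ends are tame. Because $|d\zeta|\le|d\ell|$, they lie within $O(\sqrt\eta)$ of $\iota$ and $\sigma$ in $C^1$. Lemma~\ref{lem:ends} joins $\iota$ to $f_0$. Apply the same lemma on $N$ to $f_1\circ\sigma^{-1}$, compose with the isometry $\sigma$, and reverse time. This joins $f_1$ to $\sigma$ with the same bounds. Together the three paths give $v\in\SA^k$ with
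\[
L(v)\le2\eta^{-A},\qquad W(v)\le C\sqrt\eta\,\log(1/\eta).
\]
Given large $P$, choose $\eta$ by $P=4\eta^{-A}$. Lemma~\ref{lem:time} yields
\[
m(P)\le CP^{-2-1/A}(\log P)^2,
\]
which implies (c).
\end{proof}

\section{Discussion}

For closed connected hypersurfaces with both weights positive, theorem~\ref{thm:law} gives the asymptotic behavior of the minimum in all cases. Either a rigid motion solves the problem, or $m(P)\sim D^2/P^2$ with $D>0$ and every minimizer lies on the boundary of the admissible set.

For surfaces and the stretching energy, theorem~\ref{thm:main} determines exactly when the inverse square law holds. Its proof gives more: the constant $D(M,N)$ is unchanged if $M$ is replaced by its image $M'\subset\Omega$ under an isometric embedding isotopic to $\iota$. Indeed, our paths end exactly at that isometry and can be followed by any morph from $M'$ to $N$. This gives $D(M,N)\le D(M',N)$, and the roles of $M$ and $M'$ can be exchanged.

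We have not determined the optimal rate for a general pair of isometric surfaces. Theorem~\ref{thm:exp} shows that no general bound can be better than exponential. In our construction the only loss that prevents decay faster than every power occurs in the two end paths of lemma~\ref{lem:ends}. We also do not know whether theorem~\ref{thm:main} holds for $n\ge3$. The proof uses the fact that a quadratic form on a plane has rank at most one if it annihilates a nonzero vector.

\appendix
\section{Proof of Lemma~\ref{lem:corr}}\label{app}

Let $Y=\pd_y$ and $X=\pd_x-(\pd_x\ell/\pd_y\ell)\pd_y$. The dual coframe of $X,Y$ is $dx,\ d\ell/\pd_y\ell$. Thus we must prescribe the components $(X,X)$ and $(X,Y)$ of the new metric to all orders, and keep the change in the component $(Y,Y)$ small. We use an auxiliary variable $s\in\R/2\pi\mathbb Z$. Brackets $\av{\cdot}$ denote the mean over $s$. The operators $d$, $X$, and $Y$ act at fixed $s$.

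\medskip\noindent\textbf{The leading term.}
Write $Xu=\mu Yu+r_0\mathbf t$, where $r_0>0$ and $\mathbf t$ is a unit vector orthogonal to $Yu$. Then $1/r_0$ is the norm of $dx$ in the metric $g_u$. Hence $r_0$ is bounded above and below, and $\tau:=a/r_0\le\ep_0$. Put $r=(r_0^2+a^2)^{1/2}$.

The even analytic function $\av{\cos(\alpha\sin s)}$ has the expansion $1-\alpha^2/4+\cdots$. For small $\ep_0$, the equation $\av{\cos(\alpha\sin s)}=r_0/r$ therefore has a solution $\alpha=\tau\alpha_0(\tau^2)$, with $\alpha_0$ smooth and $\alpha_0(0)=\sqrt2$. Let $\nu$ be the unit normal of $u$, and define
\begin{gather*}
\vartheta=\alpha\sin s,\qquad
\mathbf e=\cos\vartheta\,\mathbf t+\sin\vartheta\,\nu,\qquad
\mathbf e^\perp=-\sin\vartheta\,\mathbf t+\cos\vartheta\,\nu,\\
Z=r\mathbf e-r_0\mathbf t,\qquad T=Xu+Z=\mu Yu+r\mathbf e.
\end{gather*}
Then $\av Z=0$ and $Z\cdot Yu=0$. Moreover,
\begin{equation}\label{eq:T}
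|T|^2=|Xu|^2+a^2,\qquad T\cdot Yu=Xu\cdot Yu,\qquad \av{T\cdot Z}=a^2.
\end{equation}
The quotients $Z/a$, $(\sin\vartheta)/a$, and $(1-\cos\vartheta)/a^2$ are tame. If $\ep_0$ is small, then $|Z|\le2a$, and both $\av{\sin^2\vartheta}/a^2$ and $\av{\cos^2\vartheta}$ are bounded below.

\medskip\noindent\textbf{The equation.}
Let $\ep=\eta^B$. The unknowns are a vector function $\Gamma(x,y,t,s)$ with mean zero and a phase correction $\psi(x,y,t)$. Let $U$ be the primitive of $Z+\Gamma$ in $s$ that has mean zero, and put
\[
\tilde u=u+\ep\,U\big|_{s=(x+\psi)/\ep}.
\]
With the same substitution, $X\tilde u=T+\Delta_X$ and $Y\tilde u=Yu+\Delta_Y$, where
\begin{align*}
\Delta_X&=\Gamma+Z\,X\psi+H_X,& H_X&=\Gamma\,X\psi+\ep XU,\\
\Delta_Y&=Z\,Y\psi+H_Y,& H_Y&=\Gamma\,Y\psi+\ep YU.
\end{align*}
By display~\eqref{eq:T}, half of the error in the component $(X,X)$ and the error in the component $(X,Y)$ form the pair $\mathcal L(\Gamma,\psi)+\mathcal N(\Gamma,\psi)$, where
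\begin{align*}
\mathcal L&=\big(T\cdot\Gamma+(T\cdot Z)X\psi,\ \ Yu\cdot\Gamma+(T\cdot Z)Y\psi\big),\\
\mathcal N&=\big(T\cdot H_X+\tfrac12|\Delta_X|^2,\ \ T\cdot H_Y+Yu\cdot H_X+\Delta_X\cdot\Delta_Y\big).
\end{align*}

The weight $a$ has no polynomial lower bound, so we must keep track of its powers. Fix one $A$ that serves for $\log a$ and for all the finitely many tame coefficients in this proof that are built from the data. Define
\begin{align*}
\mathcal X^w&=\{(\Gamma,\psi):\ \av\Gamma=0,\ \ \Gamma/a\in O_A(\eta^w),\ \ \psi\in O_A(\eta^w)\},\\
\mathcal Y^w&=\{R=(R_1,R_2):\ R/a\in O_A(\eta^w),\ \ \av R/a^2\in O_A(\eta^w)\}.
\end{align*}
Below, $K$ is an exponent that depends only on the data, and not on $B$, $w$, or $w'$.

The vectors $Z$, $H_X$, $H_Y$, $\Delta_X$, and $\Delta_Y$ each carry a factor $a$. Write $T=Xu+Z$. Every term of $\mathcal N$ then either carries a factor $a^2$, or is the product of $H_X$ or $H_Y$ with a vector independent of $s$. Terms of the latter kind have mean zero. In addition, every term of $\mathcal N$ has a factor $\ep$ or is at least quadratic in the unknowns. The product rule now gives
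\begin{equation}\label{eq:N}
\mathcal N(0)\in\mathcal Y^{B-K},\qquad \mathcal N(z)-\mathcal N(z')\in\mathcal Y^{w+w'-K}
\end{equation}
whenever $z,z'\in\mathcal X^w$, $0\le w\le B$, and $z-z'\in\mathcal X^{w'}$. Similarly, $\mathcal L$ maps $\mathcal X^w$ into $\mathcal Y^{w-K}$.

\medskip\noindent\textbf{A right inverse.}
Given $R\in\mathcal Y^w$, set
\begin{gather*}
\psi=\int_0^y\frac{\av{R_2}}{a^2}\,dy,\qquad
F_2=R_2-(T\cdot Z)Y\psi,\qquad
F_1=R_1-(T\cdot Z)X\psi-\mu F_2,\\
\kappa_1=\frac{\av{F_1\cos\vartheta}}{\av{\sin^2\vartheta}},\qquad
\kappa_2=-\frac{\av{F_1\sin\vartheta}}{\av{\cos^2\vartheta}},\\
\Gamma=F_2\frac{Yu}{|Yu|^2}+\frac1r\Big(F_1\mathbf e+(\kappa_1\sin\vartheta+\kappa_2\cos\vartheta)\,\mathbf e^\perp\Big).
\end{gather*}
Then $Yu\cdot\Gamma=F_2$ and $T\cdot\Gamma=\mu F_2+F_1$, so $\mathcal L(\Gamma,\psi)=R$. Display~\eqref{eq:T} gives $\av{F_2}=0$. Since $\av{\sin\vartheta\cos\vartheta}=0$, the choice of $\kappa_1$ and $\kappa_2$ gives $\av\Gamma=0$.

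Both $F_1$ and $F_2$ carry a factor $a$. The numerator
\[
\av{F_1\cos\vartheta}=\av{R_1}-a^2X\psi-\av{F_1(1-\cos\vartheta)}
\]
carries a factor $a^2$, which cancels that of $\av{\sin^2\vartheta}$. Hence $\kappa_1\sin\vartheta$, $\kappa_2$, and $\Gamma$ carry a factor $a$. After enlarging $K$, we have a linear right inverse $\mathcal G:\mathcal Y^w\to\mathcal X^{w-K}$ of $\mathcal L$, for every $w$.

\medskip\noindent\textbf{Iteration.}
Take $B\ge4K+1$ and put $w=B-2K$. Define $z_0=0$ and $z_{i+1}=-\mathcal G\mathcal N(z_i)$. By display~\eqref{eq:N} and induction,
\[
z_{i+1}-z_i\in\mathcal X^{w+i},\qquad
(\mathcal L+\mathcal N)(z_{i+1})=\mathcal N(z_{i+1})-\mathcal N(z_i)\in\mathcal Y^i.
\]
We sum the increments as in Borel's lemma. Choose $\eta_i\downarrow0$ so that, for $\eta\le\eta_i$ and $j\le i$, the components $\Gamma/a$ and $\psi$ of $z_{i+1}-z_i$ have $C^j$ norm at most $2^{-i}\eta^{w+i-1-Aj}$. Put
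\[
z=z_1+\sum_{i\ge1:\ \eta\le\eta_i}(z_{i+1}-z_i).
\]
The sum is finite for each $\eta$. We have $z\in\mathcal X^w$ and $z-z_i\in\mathcal X^{w+i-1}$ for all $i\ge1$. Consequently $(\mathcal L+\mathcal N)(z)\approx0$.

The corresponding map $\tilde u$ is tame, since $B$ is fixed. It satisfies the required relation between the metrics with
\[
\beta=\frac{2\,Yu\cdot\Delta_Y+|\Delta_Y|^2}{(\pd_y\ell)^2}\bigg|_{s=(x+\psi)/\ep}.
\]
The quantities $\tilde u-u$, $\beta$, and $d\tilde u-du-Z\,dx$ are $O(\eta^{B-K'})$, with $K'$ independent of $B$. A large choice of $B$ gives the asserted inequalities.

Finally, $\tilde u-u$, its first derivatives, and $\beta$ are each $a$ times a tame function. Multiply $\tilde u-u$ and $\beta$ by a tame cutoff that equals one for $|x|,|y|\le2\lambda$ and vanishes near the boundary of the square. This changes the quantities in the statement only by terms $\approx0$. All constants and choices above depend only on $q$ and the bounds for the data, which proves the assertion of uniformity.\qed

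\end{document}
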